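# Oracle-optimal on-line tuning of recursive kernel density estimators for time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recursive kernel density estimators of Hall and Patil, in which the weight and bandwidth given to an observation are never revised. The observations have a common square integrable density, are strongly mixing at the rate $O(n^{-1-\delta})$, and satisfy an anti-concentration condition on their differences. The kernel belongs to a class containing the usual symmetric ones. Without any smoothness assumption, we construct a randomized on-line choice of weights and bandwidths that almost surely does as well as the best sequence chosen with knowledge of the density. The comparison is made in geometric mean over the sample sizes, and the rule uses a polylogarithmic number of auxiliary registers. In the same sense, recursion costs at most a factor $e^{4/e}/4\approx1.089$ over the optimally tuned Parzen-Rosenblatt estimator, and this constant is sharp over our class of kernels and densities. A simpler rule asymptotically costs at most $1+e^{-2}$ at every sample size.

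Keywords: bandwidth selection; data streams; integrated square error; recursive kernel estimators; strong mixing.

## 1 Introduction

A kernel density estimator needs a way of choosing its bandwidth. For a stored independent sample, Stone [15] proved that cross-validation is asymptotically as good as the best bandwidth, under boundedness assumptions alone. Hart and Vieu [10] studied cross-validation for mixing sequences. A data stream raises two further difficulties. The sample is not available for validation, and the bandwidth given to the current observation must also serve all later sample sizes.

Recursive estimators go back to Wolverton and Wagner [16]. Hall and Patil [9] introduced the general weighted class and studied its efficiency. Mokkadem, Pelletier and Slaoui [13] optimized over regularly varying parameters for twice differentiable densities. Plug-in selectors for smooth densities were proposed in [14] and, under mixing, in [11]. For independent data, Comte and Marie [5] select among a finite collection of Wolverton-Wagner estimators. Aboubacar and El Machkouri [1] obtained the variance and asymptotic normality of the Hall-Patil class under strong mixing. They left the data-driven choice of its parameters as an important open task.

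Our aim is to solve this problem in the generality of Stone's theorem. We assume a square integrable density, polynomial mixing, and the conditions on the kernel and on near ties stated in Section 2.2. In general no parameter sequence is best at all sample sizes, so we compare errors in geometric mean over the sample size. There are three results.

1. One on-line rule does asymptotically as well as every sequence of weights and bandwidths, including irregular sequences that depend on the density.
2. Giving the $i$-th observation the bandwidth that would be optimal for a sample of size $ei$ costs at most $e^{4/e}/4$, relative to the optimally tuned non-recursive estimator. This bandwidth can be learned on-line.
3. For smooth densities we compute the optimal cost over all sequences. It follows that $e^{4/e}/4$ is the best universal constant.

To our knowledge, no selector for recursive estimators was known to have the first property, and the universal constant is new.

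The main observation is that differences of risks at future sample sizes can be estimated from past data. This is related to the fast estimation of quadratic functionals [3]. We compute these estimates with a version of the sketch of Alon, Matias and Szegedy [2]. We compare bandwidths pairwise using the commutation of convolutions, as in [8]. The decomposition that handles dependence is in the spirit of McLeish [12].

Section 2 presents the model and the results, and Section 3 gives an example. Lemmas are proved in Section 4 and the main results in Section 5.

## 2 Asymptotic results

### 2.1 Presentation of the model

Let $(X_i)_{i\ge1}$ be $\mathbb R^d$-valued random vectors with common density $f$. Stationarity is not assumed. As in [1], the mixing coefficients involve only one future observation:
$$\alpha(m)=\sup_{i>m}\ \sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_l,\ l\le i-m),\ B\in\sigma(X_i)\}.$$
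We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. For a kernel $K$, put
$$K_h=h^{-d}K(\cdot/h),\qquad \beta_h=K_h*f-f,\qquad b_h=\|\beta_h\|,\qquad u_h=\|K\|h^{-d/2}.$$
For a finitely supported positive measure $\mu$ on bandwidths, put $\beta_\mu=\sum_h\mu_h\beta_h$.

A *schedule* is any sequence $\mathbf s=(\gamma_n,h_n)_{n\ge1}$ with $\gamma_1=1$, $\gamma_n\in[0,1]$ and $h_n>0$. It defines the estimator
$$f_n=(1-\gamma_n)f_{n-1}+\gamma_nK_{h_n}(\cdot-X_n)=\sum_{i\le n}\pi_{n,i}K_{h_i}(\cdot-X_i).\tag{2.1}$$
The Hall-Patil estimator with weights $(w_i)$ corresponds to $\gamma_n=w_n/(w_1+\dots+w_n)$. We put $\mathrm{ISE}_n=\|f_n-f\|^2$ and define the *risk* of the schedule by
$$M_n(\mathbf s)=\Big\|\sum_{i\le n}\pi_{n,i}\beta_{h_i}\Big\|^2+\sum_{i\le n}\pi_{n,i}^2u_{h_i}^2 .\tag{2.2}$$
This is the exact squared bias plus the usual variance term. For the Parzen-Rosenblatt estimator the corresponding quantities are
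$$M(h,t)=b_h^2+u_h^2/t,\qquad R(t)=\inf_{h>0}M(h,t).$$
The geometric mean of a positive sequence is taken on the logarithmic scale:
$$\mathcal G_N(x)=\exp\Big(\frac1{\log N}\int_1^N\log x_{\lceil t\rceil}\,\frac{dt}t\Big).$$

We now define the selector. For $j\ge20$, let $\mathcal H_j=\{e^{k/j}:k\in\mathbb Z,\ |k|\le j^2\}$ and $m_j=j^{2d+14}$. Cut the integers of $(2^j,j2^j]$ into consecutive intervals of length $q_j=2^{j-\lceil4\log_2j\rceil}$, called *atoms of level $j$*. Let $I_j$ and $I_j'$ be the two halves of $(2^{j-1},2^j]$.

The following auxiliary variables are independent of each other and of the data. The vectors $V_i$ have density $|K|/\|K\|_1$, and $s_i=\|K\|_1\operatorname{sign}K(V_i)$. For $z\in\mathbb Z^d$,
$$\sigma_k(z)=\exp\Big(2\pi\mathrm i\Big(\sum_l\theta_{k,l}z_l+\sum_{l\le l'}\theta_{k,l,l'}z_lz_{l'}\Big)\Big),$$
where the coefficients $\theta$ are uniform on $[0,1]$.

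For $g\in\mathcal H_j/j$, $h\in\mathcal H_j$, $k\le m_j$ and $I\in\{I_j,I_j'\}$, we accumulate the sums
$$T_k(I,g,h)=\frac1{|I|}\sum_{i\in I}\Big[s_i\,\sigma_k\Big(\Big\lfloor\frac{X_i+hV_i}g\Big\rfloor\Big)-\sigma_k\Big(\Big\lfloor\frac{X_i}g\Big\rfloor\Big)\Big].$$
At time $2^j$ we compute
$$G_g(h,h')=\frac1{m_jg^d}\sum_{k\le m_j}\operatorname{Re}\big(T_k(I_j,g,h)\overline{T_k(I'_j,g,h')}\big).$$
For a target sample size $t$, put
$$D_t(h,h')=G_g(h,h)-G_g(h',h')+\frac{u_h^2-u_{h'}^2}t,\qquad g=\frac{\min(h,h')}j .$$
Let $\hat h_j(t)$ be the smallest minimizer over $\mathcal H_j$ of $h\mapsto\max_{h'\in\mathcal H_j}D_t(h,h')$.

At time $n$ the selector holds $(\log n)^{O(1)}$ scalar registers. It stores no observation and no pilot density estimate.

### 2.2 Assumptions and theoretical results

We consider the following assumptions, for some $\delta\in(0,1]$.

**(H1)** $K$ is even and integrable, $\int K=1$, and $(1+|x|)^dK(x)$ is bounded. The function $\psi=1-\widehat K$, where $\widehat K$ is the Fourier transform, is positive outside $0$. Moreover $\psi(\omega)\sim P(\omega)$ as $\omega\to0$, where $P$ is continuous, positive outside $0$ and homogeneous of some degree $r>0$.

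**(H2)** $\alpha(m)=O(m^{-1-\delta})$.

**(H3)** $f\in L^2(\mathbb R^d)$, and $\mathbb P(|X_i-X_l-x|\le y)\le Cy^\delta$ for all $i\ne l$, $x\in\mathbb R^d$ and $y>0$.

Assumption (H1) holds with $r=2$ for every even kernel allowed in [1], such as the Gaussian and Epanechnikov kernels. It also holds for the symmetric stable densities. Assumption (H2) is weaker than the mixing condition of [1], which implies $\sum m\alpha(m)<\infty$. The second part of (H3) is automatic for independent data. It also follows from the bound $|f_{i,l}-f\otimes f|\le c$ on joint densities used in [1], provided that $X_1$ has a moment of some positive order.

The first result connects (2.2) with the mean integrated square error.

**Proposition 1.** *Assume (H1)–(H3). The infimum over $h$ of the mean integrated square error of the Parzen-Rosenblatt estimator is equivalent to $R(n)$. For deterministic weights and bandwidths with $h_n\to0$ and $\sum w_n^2h_n^{-d}=\infty$, we have $\mathbb E[\mathrm{ISE}_n]\sim M_n$.*

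All the sequences considered in [1] satisfy these two conditions.

In the sequel, $\nu_j$ denotes a sequence that tends to zero and depends only on $K$. It may change from line to line. The next result shows that the selector can look ahead.

**Proposition 2.** *Assume (H1)–(H3). Almost surely, the following holds for all large $j$ and all $t\in[2^j,j2^j]$, with $h_*=\hat h_j(t)$.*

*(i) $M(h_*,t)\le(1+\nu_j)R(t)$.*

*(ii) Put $Q(\pi)=\big(\sum_{h,h'}\pi_h\pi_{h'}G_{h_*/j}(h,h')\big)^+$. There is $\Theta\in[0,b_{h_*}^2]$ such that, for every probability $\pi$ on $\mathcal H_j\cap[h_*,\infty)$,*
$$\big|Q(\pi)+\Theta-\|\beta_\pi\|^2\big|\le\nu_j\big(\|\beta_\pi\|^2+R(t)\big).$$

Our main result is the following.

**Theorem 1.** *Let $K$ satisfy (H1). There is a randomized rule, depending only on $K$, which chooses $(\gamma_n,h_n)$ before $X_n$ is observed and keeps $(\log n)^{O(1)}$ auxiliary registers, with the following property. For every process satisfying (H2) and (H3), almost surely,*
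$$\limsup_{N\to\infty}\ \frac{\mathcal G_N(\mathrm{ISE})}{\inf_{\mathbf s}\mathcal G_N(M(\mathbf s))}\le1,$$
*where the infimum is over all schedules.*

The competing schedule may depend on both $f$ and $N$. The rule restarts the recursion at a sparse sequence of times. At each restart it solves a finite-dimensional optimization problem, whose computational cost we do not bound.

The next rule needs neither restarts nor this optimization. For $\lambda\ge1$, the *$\lambda$-rule* takes $\gamma_i=1/i$ and
$$h_i=\hat h_j(\lambda\max I)\quad\text{when $i$ lies in the level-$j$ atom } I\subset(2^j,2^{j+1}].$$
For $i\le2^{20}$ it takes $h_i=1$. It makes $(\log n)^{O(1)}$ operations per observation besides the update (2.1).

**Theorem 2.** *Assume (H1)–(H3). For $\lambda=e$, almost surely,*
$$\limsup_{N\to\infty}\mathcal G_N(\mathrm{ISE}/R)\le\frac{e^{4/e}}4=1.08896\ldots\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\mathrm{ISE}_n}{R(n)}\le1.17 .$$
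*For $\lambda=2$, almost surely, $\limsup_n\mathrm{ISE}_n/R(n)\le1+e^{-2}=1.1353\ldots$ For every $\lambda\ge1$ we have $\mathrm{ISE}_n\sim M_n$ almost surely.*

Hence the rule of Theorem 1 also satisfies the first bound. The last theorem shows that this bound is sharp. Put
$$a=\frac{2r}{2r+d},\qquad \rho(a)=4^{1-a}(2-a)^{a-2}.$$

**Theorem 3.** *Assume (H1), $f\in L^2$ and $\int|\omega|^{2r}|\widehat f(\omega)|^2d\omega<\infty$. Then*
$$\lim_{N\to\infty}\ \inf_{\mathbf s}\ \mathcal G_N(M(\mathbf s)/R)=\rho(a).$$
*If (H2) and (H3) also hold, the $\lambda$-rule with $\lambda=4/(2-a)$ satisfies $\limsup_n\mathrm{ISE}_n/R(n)=\rho(a)$ almost surely.*

For $r=2$, the value $\rho(a)$ is the one obtained in [13] among regularly varying sequences; see also [9]. Theorem 3 shows that no other sequence improves on it. Since $\rho(a)>1$, no schedule has $M_n\sim R(n)$ for such densities, although $R(n)$ is attainable at any single large $n$. This is why Theorem 1 averages over sample sizes.

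The maximum of $\rho$ is $e^{4/e}/4$, at $a=2-4/e$. It is attained for $d=1$ by the stable kernel of index $r=(e-2)/(4-e)$. The best universal constant for $\limsup_n M_n/R(n)$ therefore lies between $e^{4/e}/4$ and $1+e^{-2}$. We do not determine it.

## 3 A toy example

Let the coordinates of $X_t$ be independent stationary Gaussian AR(1) processes with coefficient $1/\sqrt2$, and let $K$ be Gaussian. The mixing coefficients decay geometrically and the differences $X_i-X_l$ have uniformly bounded densities. All our assumptions hold, and Theorem 3 gives the following values.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| optimal $\lambda$ | 10/3 | 3 | 14/5 | 8/3 | 18/7 |
| $\rho(a)$ | 1.0602 | 1.0817 | 1.0883 | 1.0887 | 1.0864 |

Table 1: The optimal look-ahead factor and the cost of recursion for the Gaussian kernel.

So in dimension four, this example comes within $0.0003$ of the worst case over all kernels and densities. These values are limits. We have not tried to optimize the powers of $j$ in the selector for finite samples.

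## 4 Preliminary lemmas

Let $\Pi_g$ be the orthogonal projection onto the functions that are constant on the cubes $g(z+[0,1)^d)$, $z\in\mathbb Z^d$.

**Lemma 1.** *Assume (H1) and $f\in L^2$.*

*(i) $\|\beta_\mu\|$ is nondecreasing in $\mu$, and $(\sum\mu_hb_h)^2\le|\operatorname{supp}\mu|\,\|\beta_\mu\|^2$. Multiplying each bandwidth by a factor in $[e^{-1/j},e^{1/j}]$ multiplies $\|\beta_\mu\|$ by at most $1+\nu_j$.*

*(ii) $R$ is nonincreasing, bounded by $\|f\|^2$, and tends to $0$. The function $tR(t)$ is concave and nondecreasing. For some $c>0$, $b_h\ge c\min(h,1)^r$, and $R(t)\ge ct^{-a}$ for $t\ge1$.*

*(iii) There is $c_0=c_0(K)\in(0,1)$ such that $M_n\ge c_0R(n)$ for every schedule. For each $\eta>0$ there is $\Lambda_1=\Lambda_1(\eta,K)\ge1$ such that $M_n\ge(1-\eta)R(\Lambda_1n)$ for every schedule.*

*(iv) If $\pi,\pi'$ are probabilities on $[jg,\infty)$, then*
$$\big|\|(I-\Pi_g)\beta_\pi\|^2-\|(I-\Pi_g)\beta_{\pi'}\|^2\big|\le\nu_j\big(\|\beta_\pi\|^2+\|\beta_{\pi'}\|^2\big).$$

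*Proof of Lemma 1.* By (H1), $\psi(\omega)\asymp\min(1,|\omega|^r)$ and $\psi\to1$ at infinity. Also $\psi(t\omega)/\psi(\omega)\to1$ uniformly in $\omega$ as $t\to1$. Since $\widehat{\beta_h}=-\psi(h\,\cdot)\widehat f$, all the products $\langle\beta_h,\beta_{h'}\rangle$ are nonnegative. This gives (i).

The lower bound on $b_h$ follows from $|\widehat f|\ge1/2$ near $0$. The rest of (ii) follows from $tR(t)=\inf_h(tb_h^2+u_h^2)$, since $b_h$ tends to $0$ as $h\to0$ and to $\|f\|$ as $h\to\infty$.

For (iii), let $\pi$ be the law of the bandwidths under the weights $\pi_{n,i}$, and let $v$ be the variance term in (2.2). Let $h_0$ be an $\varepsilon$-quantile of $\pi$, and put $\psi_*(\omega)=\inf_{t\ge1}\psi(t\omega)\asymp\psi(\omega)$. Then
$$u_{h_0}^2\le nv/\varepsilon^2,\qquad\sum_h\pi_h\psi(h\omega)\ge(1-\varepsilon)\psi_*(h_0\omega),$$
the first by the Cauchy-Schwarz inequality. Taking $\varepsilon=1/2$ gives the first claim.

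For the second claim, note that for large $A$ and all $\omega$,
$$\frac1{\log A}\int_{A^{-2}}^{A^{-1}}\psi(t\omega)^2\,\frac{dt}t\le(1+\varepsilon)\psi_*(\omega)^2 .$$
Indeed, the left side is at most $1+o(1)$ uniformly in $\omega$, which settles large $|\omega|$. It is also at most $CA^{-2r}|\omega|^{2r}$, which settles bounded $|\omega|$. Integrating against $|\widehat f|^2$ after scaling by $h_0$, we find $h\ge A^{-2}h_0$ with $b_h^2\le(1+\varepsilon)(1-\varepsilon)^{-2}\|\beta_\pi\|^2$. It suffices to take $\varepsilon$ small and $\Lambda_1=A^{2d}\varepsilon^{-2}$.

For (iv), write $K_\pi=\sum\pi_hK_h$. Then
$$\beta_\pi-\beta_{\pi'}=K_{\pi'}*\beta_\pi-K_\pi*\beta_{\pi'} .$$
For any $\phi\in L^2$ we have $\|(I-\Pi_g)\phi\|\le2^{d/2}\sup_{|y|_\infty\le g}\|\phi(\cdot+y)-\phi\|$. Young's inequality therefore gives
$$\|(I-\Pi_g)(K_\pi*\phi)\|\le2^{d/2}\sup_{|y|_\infty\le1/j}\|K(\cdot+y)-K\|_1\,\|\phi\|\le\nu_j\|\phi\| .$$
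The same holds for $\pi'$, and (iv) follows. □

We shall use the covariance inequality of Dehling and Philipp [6]. If $U$ and $W$ are bounded variables in a separable Hilbert space, with strong mixing coefficient $\alpha$, then
$$|\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle|\le C\alpha\|U\|_\infty\|W\|_\infty,\tag{4.1}$$
where $C$ is universal. Below, $\kappa$ denotes a positive constant depending only on $\delta$, $r$ and $d$. It may decrease from line to line.

**Lemma 2.** *Assume (H2). For $i\le n$, let $\xi_i$ be a function of $(X_i,V_i)$ with values in the unit ball of a separable Hilbert space. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $0<\varepsilon\le1$. Suppose that $\mathbb E|\langle\xi_i,\xi_l\rangle|\le\varepsilon$ for $i\ne l$, and $\mathbb E|\langle\xi_i,\xi_l'\rangle|\le\varepsilon$ for all $i,l$. Put $S_t=\sum_{i\le t}(\xi_i-\mathbb E\xi_i)$. Then, for every fixed $\phi$,*
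$$\mathbb E\max_{t\le n}\Big|\|S_t\|^2-\sum_{i\le t}\|\xi_i\|^2\Big|\le Cn\varepsilon^\kappa,\qquad\mathbb E\max_{t\le n}|\langle\phi,S_t\rangle|\le C\sqrt n\,\varepsilon^\kappa\|\phi\|.$$

*Proof of Lemma 2.* Put $Z_i=\xi_i-\mathbb E\xi_i$. Let $\mathbb E_l$ be the conditional expectation given $(X_i,V_i)_{i\le l}$, with $\mathbb E_l=\mathbb E$ for $l\le0$. Integrate out $V_i$ and apply (4.1), first to $Z_i$ and then to $Z_i\otimes Z_i$ in the Hilbert-Schmidt norm. Since $\|\mathbb E(Z_i\otimes Z_i)\|_{HS}^2=\mathbb E\langle Z_i,Z_i'\rangle^2\le C\varepsilon$, we get
$$\mathbb E\|\mathbb E_{i-m}Z_i\|\le C\alpha(m),\qquad\mathbb E\|\mathbb E_{i-m}(Z_i\otimes Z_i)\|_{HS}\le C(\sqrt\varepsilon+\alpha(m)).\tag{4.2}$$

If adapted variables $D_i$ satisfy $\mathbb E_{i-q}D_i=0$, then Doob's inequality on each residue class modulo $q$ gives
$$\mathbb E\max_t\Big\|\sum_{i\le t}D_i\Big\|^2\le4q\sum_i\mathbb E\|D_i\|^2 .\tag{4.3}$$
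Put $Y_i=Z_i-\mathbb E_{i-m}Z_i$ and $\bar S_t=\sum_{i\le t}Y_i$. Write
$$Z_i-Y_i=\sum_{k\ge0}(\mathbb E_{i-2^km}Z_i-\mathbb E_{i-2^{k+1}m}Z_i).$$
By (4.2), (4.3) and $\|Z_i\|\le2$,
$$\big(\mathbb E\max_t\|S_t-\bar S_t\|^2\big)^{1/2}\le C\sqrt n\sum_{k\ge0}\big(2^km\,\alpha(2^km)\big)^{1/2}\le C\sqrt n\,m^{-\delta/2}.\tag{4.4}$$
The case $m=1$ gives $\mathbb E\max_t\|S_t\|^2\le Cn$. Hence $\mathbb E\max_t\|\bar S_t\|^2\le Cn$ for every $m$, and replacing $\|S_t\|^2$ by $\|\bar S_t\|^2$ costs at most $Cnm^{-\delta/2}$. Now
$$\|\bar S_t\|^2=\sum_{i,l\le t,\ |i-l|<m}\langle Y_i,Y_l\rangle+2\sum_{i\le t}\langle\bar S_{i-m},Y_i\rangle .$$
In the first sum, replace $Y$ by $Z$, then $Z$ by $\xi$, and then drop the terms with $i\ne l$. The expected maximal error is at most $Cnm(\alpha(m)+\varepsilon)$.

The second sum is a martingale along each residue class modulo $m$. Its $i$-th conditional variance is at most $\|\bar S_{i-m}\|^2\|\mathbb E_{i-m}(Z_i\otimes Z_i)\|_{HS}$. The expected maximum of a martingale is at most a constant times the expected square root of the sum of its conditional variances [4]. With the Cauchy-Schwarz inequality, this bounds the expected maximum of the second sum by $Cn\,(m(\sqrt\varepsilon+\alpha(m)))^{1/2}$.

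Taking $m=\lceil\varepsilon^{-1/4}\rceil$ proves the first inequality. The second follows from (4.3), (4.4) and $\mathbb E\langle\phi,Y_i\rangle^2\le C\sqrt\varepsilon\|\phi\|^2$. □

Two estimates will let us apply Lemma 2. First, let $h\le h'\le1$. Splitting according to whether $|X_i-X_l-x|\le\sqrt{h'}$, we get $\sup_x\mathbb E|K((X_i-X_l-x)/h')|\le Ch'^{\delta/2}$. Consequently, for all $h,h'>0$ and $i\ne l$,
$$\mathbb E|\langle K_h(\cdot-X_i),K_{h'}(\cdot-X_l)\rangle|\le Cu_hu_{h'}\min(1,h\vee h')^{\delta/2}.\tag{4.5}$$
The same holds for independent copies, whose difference has a density bounded by $\|f\|^2$.

Second, for each small $\kappa>0$ there is $\kappa'>0$ such that
$$\min(1,h)^\kappa u_h\le Cn^{-\kappa'}\big(u_h^2+nR(n)\big)^{1/2}.\tag{4.6}$$
To see this, distinguish whether $h\le n^{-1/(2r+d)}$ and use Lemma 1(ii).

**Lemma 3.** *Assume (H1)–(H3). Almost surely, the following holds for all large $j$, with $n=2^j$. Take disjoint atoms of levels at most $j$, replace the last one by any initial segment, and call the resulting intervals $J_p$. Give every observation of $J_p$ a bandwidth $h_p\in\bigcup_{k\le j}\mathcal H_k$ and a weight $c_p\ge0$, with $\sum c_p|J_p|=1$. Then the resulting estimator and its risk $M$ satisfy*
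$$|\mathrm{ISE}-M|\le n^{-\kappa}\Big(M+n\max_pc_p^2\big(u_{h_p}^2+nR(n)\big)\Big).$$

*Proof of Lemma 3.* Put $S_J(h)=\sum_{i\in J}(K_h(\cdot-X_i)-K_h*f)$ and $\tilde u_h^2=u_h^2+nR(n)$. Let an atom $I$ precede an atom $I'$. Apply Lemma 2 to the normalized kernels with bandwidth $h$ on $I$ and $h'$ on $I'$, and zero elsewhere. Apply it also to each atom separately.

There are only $j^{O(1)}$ choices of $(I,I',h,h')$. So (4.5), (4.6), polarization, Markov's inequality and the Borel-Cantelli lemma show that, eventually, for all initial segments $J$ of $I'$,
$$|\langle S_I(h),S_J(h')\rangle|\le n^{1-\kappa}\tilde u_h\tilde u_{h'},\qquad\big|\|S_J(h')\|^2-|J|u_{h'}^2\big|\le n^{1-\kappa}\tilde u_{h'}^2,$$
$$|\langle\beta_h,S_J(h')\rangle|\le n^{1/2-\kappa}b_h\tilde u_{h'} .$$
Expanding the square gives
$$|\mathrm{ISE}-M|\le n^{1-\kappa}\Big(\sum_pc_p\tilde u_{h_p}\Big)^2+2n^{1/2-\kappa}\Big(\sum_pc_p|J_p|b_{h_p}\Big)\sum_pc_p\tilde u_{h_p}.$$
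There are $j^{O(1)}$ terms in each sum. We conclude by Lemma 1(i), after decreasing $\kappa$. □

The next lemma reduces arbitrary schedules to those covered by Lemma 3. Let $n=2^j$, and let $L\le j$ be a power of $2$. On the *window* $(n,Ln]$ put
$$\operatorname{av}(x)=\frac1{\log L}\int_n^{Ln}x_{\lceil t\rceil}\frac{dt}t .$$
A *plan* discards the first $n$ observations. On each level-$j$ atom of the window it uses a constant weight $w\ge0$ and a constant bandwidth in $\mathcal H_j$. Its first weight is positive. The *excess* of a schedule or a plan is
$$\mathcal E_t=\log\frac{M_t}{c_0R(t)}\ge0.$$

**Lemma 4.** *Assume (H1) and $f\in L^2$. Let $0<\varepsilon<1/10$ and $\log L\ge\varepsilon^{-3}$. There are $C_0,j_1$, depending only on $(\varepsilon,L,K)$, and $j_0$, depending only on $(f,K)$, with the following property. For $j\ge\max(j_0,j_1)$ and every schedule, there is a plan whose risk $M'$ and excess $\mathcal E'$ satisfy*
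$$\operatorname{av}(\mathcal E')\le(1+C\varepsilon)\operatorname{av}(\mathcal E)+C\varepsilon,\qquad\operatorname{av}\big((M'/R(n))^{1/4}\big)\le C_0 ,$$
*where $C$ is an absolute constant.*

*Proof of Lemma 4.* In this proof, "bounded" and $o(1)$ refer to bounds that depend only on $(\varepsilon,L,K)$ and hold for $j\ge j_0$. The *length* of a set of times is its measure under $dt/t$.

A plan with equal weights and one suitable bandwidth has $M'_t\le2R(n)t/(t-n)$. This settles the case $\operatorname{av}(\mathcal E)\ge\log(2L/c_0)+1$, so we assume the opposite. By continuity we may also assume that $\gamma_t<1$ for $t>1$. The schedule then comes from weights $w_t\ge0$. Put $W_t=\sum_{i\le t}w_i$ and $\mathcal N_t=W_t^2M_t$. Both are nondecreasing, the second by Lemma 1(i).

*Step 1: removing observations.* Let $\tau_0$ minimize $\mathcal E_t$ over $n<t\le\lceil ne^{1/\varepsilon}\rceil$. Then
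$$\mathcal E_{\tau_0}\le\varepsilon\log L\,\operatorname{av}(\mathcal E),\tag{4.7}$$
so $\mathcal E_{\tau_0}$ is bounded. Let $\tau_{k+1}$ be the first time of the window after $\tau_k$ at which $M_t<e^{-\varepsilon}M_{\tau_k}$. We call the $\tau_k$ *records*. Their number and their excesses are bounded.

Let $B$ be a large constant depending on $(\varepsilon,L,K)$. Call $t$ *good* if $\mathcal E_t\le B$. All records are good.

Let $\mathcal U_i$ be the set of times $t\ge\tau_0$ such that there is a first record $\tau\ge t$ and $W_t\ge\varepsilon^iW_\tau$. Between consecutive records, $\mathcal U_i$ is an interval ending at the later record. The sets $\mathcal U_i$ increase with $i$. We can therefore fix $i\le\lceil B/\varepsilon\rceil$ such that $\mathcal U_{i+1}\setminus\mathcal U_i$ has length at most $\varepsilon\log L/B$.

Call $t>\tau_0$ *idle* if $t\notin\mathcal U_{i+1}$. Set to zero the weights of all idle times, and of all times with $h_t<e^{-j}$. Let $W'_t$ be the new cumulative weight.

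If $t\in\mathcal U_i$ and $s<t$ is idle, then $W_s\le\varepsilon W_t$. If $t$ is good, the fraction $\theta$ of weight carried by bandwidths below $e^{-j}$ satisfies $\theta^2\|K\|^2e^j/t\le e^B\|f\|^2$, so $\theta=o(1)$. Hence
$$W'_t\ge(1-2\varepsilon)W_t\qquad\text{for all good }t\in\mathcal U_i .\tag{4.8}$$

*Step 2: a bounded number of stages.* Group the good times of $\mathcal U_i$ according to the first record $\tau\ge t$ and the values of $\lfloor\varepsilon^{-1}\log W_t\rfloor$ and $\lfloor\varepsilon^{-1}\log\mathcal N_t\rfloor$. The number of groups is bounded. By monotonicity, their convex hulls are disjoint.

Cut $(0,Ln]$ at the first and last time of each group, and at the end of each run of idle times. This gives a bounded number of stages $(s,s']$, of four types:

- (a) the first stage $(0,\tau_0]$;
- (b) a stage with both endpoints in the same group;
- (c) a run of idle times, which starts just after a record;
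- (d) a stage ending at a good time of $\mathcal U_i$, in which every other time either is not good or lies in $\mathcal U_{i+1}\setminus\mathcal U_i$.

*Step 3: the plan.* Round the bandwidths in $[e^{-j},e^j]$ to $\mathcal H_j$, and replace larger ones by $e^j$. The latter change affects $\sqrt{M_t}$ by $O(e^{-j/2})$, which is negligible by Lemma 1(ii).

Within each stage, classify the times by their bandwidth, with one extra class for the times of weight zero. Replace a class of $m$ times by $\lceil m/q_j\rceil$ atoms with equal weights and the same total weight. This preserves the bias and does not increase the variance. Arrange the atoms of the stage by decreasing weight.

The plan executes the stages in order, starting after time $n$ and stopping at $Ln$. The total number of added observations is $O(|\mathcal H_j|q_j)=o(n)$.

When a fraction $x$ of the stage $(s,s']$ has been executed, the accumulated weight is at least $\max(W'_s,xW'_{s'})$. The numerator of the risk is at most $(1+o(1))\mathcal N_{s'}$, by Lemma 1(i). During a stage of type (c) the estimator does not change. With (4.8) and the definition of the records, we obtain
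$$M'\le2M_{s'}/x^2\ \text{ in cases (a), (d)},\qquad M'\le e^{C\varepsilon}\min_{s\le t\le s'}M_t\ \text{ in cases (b), (c)}.$$
In every case $M'\le Ce^BR(n)/x^2$. This proves the moment bound.

*Step 4: the excess.* We bound the contribution of each stage to $\int\mathcal E'\,dt/t$. By (4.7) and the choice of $\tau_0$, stage (a) contributes at most
$$\mathcal E_{\tau_0}\big(\log(\tau_0/n)+2\big)+C\varepsilon^{-2}\le\int_n^{\tau_0}\mathcal E_{\lceil t\rceil}\frac{dt}t+C\varepsilon\log L\,\big(1+\operatorname{av}(\mathcal E)\big).$$

The later stages are delayed by at most $2n$. The delay decreases the density $1/t$. It increases the excess by at most $\log(R(t)/R(t+2n))\le2n/t$, whose integral is at most $2$. The added observations contribute $o(1)$. Apart from these terms, a stage of type (b) or (c) contributes at most $\int_s^{s'}(\mathcal E+C\varepsilon)\,dt/t$.

On a stage of type (d), the mean of $\mathcal E'$ is at most $B+C_L$, where $C_L$ depends only on $L$. We take $B\ge C_L/\varepsilon$. The times of such a stage that are not good have $\mathcal E_t>B$. The other times of all these stages have total length at most $\varepsilon\log L/B+o(1)$. Summing over the stages proves the lemma. □

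Finally, let $F(t)=tR(t)$, let $\varphi^2$ be its right derivative, and put $U(t)=F(t)-t\varphi(t)^2$. By concavity, $\varphi$ is nonincreasing, $U$ is nondecreasing and $0\le U\le F$. Define
$$\Phi_\lambda(t)=\Big(\frac1T\int_0^T\varphi\Big)^2+\frac\lambda{T^2}\int_0^TU,\qquad T=\lambda t .$$

**Lemma 5.** *Assume (H1) and $f\in L^2$.*

*(i) If $\gamma_i=1/i$ and $M(h_i,\lambda i)\sim R(\lambda i)$, then $M_n\le(1+o(1))\Phi_\lambda(n)$.*

*(ii) $\Phi_2\le(1+e^{-2})R$ and $\Phi_e\le1.17R$.*

*(iii) $\limsup_N\mathcal G_N(\Phi_e/R)\le e^{4/e}/4$.*

*Proof of Lemma 5.* (i) Fix a small $\theta>0$ and put $s=\lambda i$. The line $t\mapsto tb_{h_i}^2+u_{h_i}^2$ lies above $F$. For large $i$, its value at $s$ is at most $(1+\theta^2)F(s)$. Comparing its values at $s$ and $(1\pm\theta)s$, and using concavity, gives
$$b_{h_i}^2\le\varphi((1-\theta)s)^2+\theta R(s),\qquad u_{h_i}^2\le U((1+\theta)s)+2\theta F(s).$$
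By the triangle inequality, $M_n\le(n^{-1}\sum b_{h_i})^2+n^{-2}\sum u_{h_i}^2$. We compare these sums with integrals by monotonicity, and use $n^{-1}\sum_{i\le n}\sqrt{R(\lambda i)}\le2\sqrt{R(\lambda n)}$. Finitely many initial terms are negligible by Lemma 1(ii). Thus $M_n\le\Phi_\lambda(n)+C\sqrt\theta R(n)$ for large $n$. Since $M_n\ge c_0R(n)$, (i) follows.

(ii) Put $y(x)=\varphi(Tx)$ for $x\in[0,1]$. Integration by parts gives
$$\Phi_\lambda(t)=\Big(\int_0^1y\Big)^2+\lambda\int_0^1(1-2x)y^2,\qquad R(t)=\lambda\int_0^{1/\lambda}y^2 .$$
So $\Phi_\lambda\le CR$ is equivalent to $(\int y)^2\le\lambda\int\chi y^2$, where $\chi(x)=C\mathbf 1_{x<1/\lambda}+2x-1$.

Let $\tilde\chi$ equal $C/2+2/\lambda-1$ on $[1/\lambda-C/4,\,1/\lambda+C/4]$, and $\chi$ elsewhere. For both pairs $(\lambda,C)$ in the statement, this interval lies in $(0,1)$ and $\tilde\chi>0$. The function $\chi-\tilde\chi$ has integral zero. It is nonnegative to the left of $1/\lambda$ and nonpositive to the right. Since $y$ is nonincreasing, $\int\chi y^2\ge\int\tilde\chi y^2$.

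By the Cauchy-Schwarz inequality, it now suffices that
$$\int_0^1\frac1{\tilde\chi}=\frac12\log\frac1{C-1}+\frac C{C-2+4/\lambda}\le\lambda .$$
This is an equality for $(2,1+e^{-2})$. For $(e,1.17)$ the left side is less than $2.71$.

(iii) Put
$$X=\frac1{R(T)}\Big(\frac1T\int_0^T\varphi\Big)^2,\qquad Y=\frac1{T^2R(T)}\int_0^TU,\qquad z=\frac{\varphi(T)}{\sqrt{R(T)}} .$$
Then $\Phi_e(T/e)=R(T)(X+eY)$. Let a dot denote $T\,d/dT$. Almost everywhere,
$$(\log R)^{\cdot}=z^2-1,\qquad\dot X=2z\sqrt X-(1+z^2)X,\qquad\dot Y=1-z^2-(1+z^2)Y .$$
Set $c=2/e$, $\Psi=cX+Y$ and $s=cX/\Psi\in[0,1]$. Maximizing over $z$ gives
$$(\Psi+\log R)^{\cdot}=2cz\sqrt X-(1+z^2)\Psi\le cs-\Psi .$$
Moreover $X+eY=e\Psi(1-s/2)$ and $1+\log\Psi\le\Psi$. Therefore
$$\log(X+eY)+(\Psi+\log R)^{\cdot}\le cs+\log(1-s/2)\le\frac4e-\log4 .$$
Integrate against $dT/T$ on $[e,eN]$. We have $\Psi\ge0$ and
$$\int_1^N\log\frac{R(et)}{R(t)}\,\frac{dt}t=\log R(eN)+O(1).$$
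It follows that $\int_1^N\log(\Phi_e/R)\,dt/t\le(4/e-\log4)\log N+O(1)$. Replacing $t$ by $\lceil t\rceil$ changes the integrand by $O(1/t)$. □

## 5 Proofs of the main results

*Proof of Proposition 1.* Put $Z_i=(K_{h_i}(\cdot-X_i)-K_{h_i}*f)/u_{h_i}$, and suppose first that all $h_i\le h_0$. By (4.1) and (4.5),
$$|\mathbb E\|Z_i\|^2-1|\le Ch_0^{\delta/2},\qquad|\mathbb E\langle Z_i,Z_l\rangle|\le C\min\{h_0^{\delta/2},\alpha(|i-l|)\}\quad(i\ne l).$$
Hence $\mathbb E\|\sum c_iZ_i\|^2/\sum c_i^2\to1$ as $h_0\to0$, uniformly in the coefficients.

For the recursive estimator take $c_i=w_iu_{h_i}$. The finitely many terms with $h_i>h_0$ are negligible, because $\sum c_i^2=\infty$. For the Parzen-Rosenblatt estimator, bandwidths above $h_0$ have bias bounded away from zero, whereas $R(n)\to0$. □

*Proof of Proposition 2.* Put $n=2^j$. Let $\chi_g(x)$ be $g^{-d}$ times the indicator of the cube of mesh $g$ that contains $x$. Define
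$$\xi_i(h)=s_i\chi_g(X_i+hV_i)-\chi_g(X_i),\qquad\Delta_h=b_h^2+g^{-d}/n+R(n).$$
Then $\mathbb E\xi_i(h)=\Pi_g\beta_h$ and $\|\xi_i(h)\|\le Cg^{-d/2}$.

Two such variables with different indices are orthogonal unless two of their points fall in the same cube. By (H3), conditionally on the $V_i$, this has probability at most $C\min(g,1)^\delta$. The same holds for independent copies. Let $\bar\xi$ and $\bar\xi'$ be the averages over $I_j$ and $I'_j$. Arguing as in Lemma 3, we find that almost surely, for large $j$ and all $g,h,h'$,
$$\big|\langle\bar\xi(h),\bar\xi'(h')\rangle-\langle\Pi_g\beta_h,\Pi_g\beta_{h'}\rangle\big|\le n^{-\kappa}\sqrt{\Delta_h\Delta_{h'}},\qquad\|\bar\xi(h)\|^2+\|\bar\xi'(h)\|^2\le C\Delta_h .$$

An unordered pair $\{z,z'\}$ is determined by $z+z'$ and $z\otimes z+z'\otimes z'$. Therefore the variables $\sigma_k(z)\overline{\sigma_k(z')}$, $z\ne z'$, are centered and orthonormal. Conditionally on the data and the $V_i$, it follows that $G_g(h,h')$ has mean $\langle\bar\xi(h),\bar\xi'(h')\rangle$ and variance at most $\|\bar\xi(h)\|^2\|\bar\xi'(h')\|^2/m_j$.

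There are $O(j^6)$ triples $(g,h,h')$. Chebyshev's inequality and the Borel-Cantelli lemma give, eventually,
$$\big|G_g(h,h')-\langle\Pi_g\beta_h,\Pi_g\beta_{h'}\rangle\big|\le Cj^{-d-3}\sqrt{\Delta_h\Delta_{h'}} .\tag{5.1}$$

Let $n\le t\le jn$. Then $R(n)\le jR(t)$, and $g^{-d}/n\le Cj^{d+1}u_h^2/t$ when $g=h/j$. So (5.1) and Lemma 1(iv) yield
$$|D_t(h,h')-M(h,t)+M(h',t)|\le\nu_j\big(M(h,t)+M(h',t)\big).$$
Let $h^\circ$ minimize $M(\cdot,t)$ on $\mathcal H_j$. Then
$$D_t(h_*,h^\circ)\le\max_{h'}D_t(h^\circ,h')\le2\nu_jM(h^\circ,t),$$
so that $(1-\nu_j)M(h_*,t)\le(1+3\nu_j)M(h^\circ,t)$. For large $j$ the unrestricted minimizer lies in $[e^{-j},e^j]$. Lemma 1(i) then gives (i).

For (ii), take $g=h_*/j$ and $\Theta=\|(I-\Pi_g)\beta_{h_*}\|^2$. By (5.1), (i) and Lemma 1(i),
$$\big|Q(\pi)-\|\Pi_g\beta_\pi\|^2\big|\le Cj^{-2}\big(\|\beta_\pi\|^2+R(t)\big).$$
We conclude by Lemma 1(iv), with $\pi'$ the point mass at $h_*$. □

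*Proof of Theorem 2.* On an atom $I$, the ratio $\max I/i$ tends uniformly to $1$. So Proposition 2(i) gives $M(h_i,\lambda i)\sim R(\lambda i)$ almost surely. In particular $\max_{i\le n}u_{h_i}^2\le CnR(n)$ for large $n$.

Lemma 3 with equal weights now gives $\mathrm{ISE}_n\sim M_n$. The first $2^{20}$ observations contribute only $O(1/n)$ in norm. The three bounds follow from Lemma 5. □

*Proof of Theorem 1.* The term $\Theta$ of Proposition 2 is unknown, so the rule knows the risks only up to an additive constant. We shall see that on most windows either this constant is negligible or $R$ is nearly constant.

*Step 1: the rule on one window.* Fix $\varepsilon\in(0,1/10)$, and take $L$ and $C_0$ as in Lemma 4. For a plan supplied by that lemma, $Y=\log(M'/R(n))$ satisfies $Y\ge\log(c_0/L)$ and $\operatorname{av}(e^{Y/4})\le C_0$. A second order expansion of $e^{pY}$ provides $p\in(0,1/8]$ such that, for all these plans,
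$$p^{-1}\log\operatorname{av}(M'^p)\le\operatorname{av}(\log M')+\varepsilon.\tag{5.2}$$
Choose $\eta>0$ with $\eta^p/p\le\varepsilon$ and $\eta\le c_0\varepsilon^2$. Choose an integer $s$ with $L^{s-1}\ge\Lambda_1(\eta,K)$. An integer $m>s$ will be fixed in Step 3. All these constants depend only on $(\varepsilon,K)$.

At the start of a window $(n,Ln]$, with $n=2^j$ and $j\ge L^m$, compute $h_*=\hat h_j(L^mn)$. Call a plan *admissible* if its bandwidths are at least $h_*$. For such a plan, let $\pi_t$ be its law of bandwidths at time $t$, let $v_t$ be its variance term, and put
$$\widehat M_t=Q(\pi_t)+v_t.$$
The rule executes an admissible plan that minimizes $\operatorname{av}(\widehat M^p)$ up to a factor $1+1/j$. For measurability, take the first such plan in an enumeration of those with rational weights. We mark its quantities with a star.

By Proposition 2 and Lemma 1(iii), every admissible plan satisfies
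$$|\widehat M_t+\Theta-M_t|\le\nu_jM_t,\qquad0\le\Theta\le b_{h_*}^2\le(1+\nu_j)R(L^mn).\tag{5.3}$$
The estimates below hold for $j\ge\max(j_0,j_1)$. Here $j_1$ depends only on $(\varepsilon,K)$, while $j_0$ is almost surely finite and does not depend on $\varepsilon$.

*Step 2: three bounds.* Write $R=R(n)$. The plan with equal weights and the single bandwidth $h=\max(\hat h_j(n),h_*)$ is admissible. We call it the constant plan. It satisfies $b_h^2\le(1+\nu_j)R$ and $u_h^2\le(1+\nu_j)nR$, so its risk is at most $2Rt/(t-n)$. By (5.3), $\operatorname{av}((M^*)^p)\le CR^p$. Jensen's inequality gives, on every window,
$$\operatorname{av}(\mathcal E^*)\le C_1,\qquad C_1=\log(L/c_0)+C/p .\tag{5.4}$$

Call the window *steep* if $R(L^mn)\le\eta R(Ln)$. On a steep window, $b_{h_*}^2\le2\varepsilon^2M_t$ for every plan. Hence $\widehat M_t=(1+O(\varepsilon))M_t$ for every admissible plan.

Given any schedule, take the plan of Lemma 4 and raise its bandwidths below $h_*$ to $h_*$. This does not increase the variance. By Lemma 1(i), it increases the norm of the bias by at most $b_{h_*}$. Jensen's inequality, the definition of the rule and (5.2) now give
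$$\operatorname{av}(\mathcal E^*)\le(1+C\varepsilon)\operatorname{av}(\mathcal E)+C\varepsilon.\tag{5.5}$$

Call the window *flat* if $R(L^sn)\ge(1-\eta)R$. On a flat window, every schedule and every plan has $M_t\ge(1-2\eta)R$, by Lemma 1(iii). Put $S=((1-3\eta)R-\Theta)^+$. Then $\widehat M^*\ge S$ and $S+\Theta\le(1+\eta)R$.

For $h'=\hat h_j(n)$ we have $u_{h'}^2/(2n)=M(h',n)-M(h',2n)\le2\eta R$. So the constant plan has $\widehat M_t\le S+5\eta Rt/(t-n)$. Consequently
$$\operatorname{av}\big((\widehat M^*)^p\big)\le S^p+C(\eta R)^p .$$
Since $S\le R$ and $x^p$ is concave,
$$\log\frac{M^*}R\le2\eta+\log\Big(1+\frac{\widehat M^*-S}R\Big)\le2\eta+\frac{(\widehat M^*)^p-S^p}{pR^p}.$$
Thus $\operatorname{av}(\log(M^*/R))\le2\eta+C\eta^p/p\le C\varepsilon$. So (5.5) also holds on flat windows.

*Step 3: the other windows are rare.* A *round* consists of $m$ consecutive windows. Consider its first window $(n,Ln]$ that is neither steep nor flat, if there is one. Since this window is not steep, $\log R$ decreases by at most $\log(L/\eta)$ between $n$ and $L^mn$. Each window that is not flat forces a decrease of at least $\eta$ over the $s$ windows beginning with it. So the round contains at most
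$$C_2=s+s\eta^{-1}\log(L/\eta)$$
windows that are neither steep nor flat.

The constants $C_1$ and $C_2$ do not depend on $m$, so we can take $m\ge C_1C_2/\varepsilon$. By (5.4) and $\mathcal E\ge0$, inequality (5.5) then holds for averages over a whole round, simultaneously for all schedules.

*Step 4: conclusion.* After an arbitrary initial segment, the rule runs consecutive rounds. It lets $\varepsilon$ decrease to $0$ so slowly that every round starts at a level $j\ge j_1(\varepsilon,K)$ with $j\ge(C_1m\log L)^2$. This choice depends only on $K$.

By (5.4), the round in progress at time $N$ contributes $o(\log N)$ to the integral of the excess. Hence almost surely, uniformly over all schedules,
$$\int_1^N\mathcal E^*_{\lceil t\rceil}\frac{dt}t\le(1+o(1))\int_1^N\mathcal E_{\lceil t\rceil}\frac{dt}t+o(\log N).$$
The infimum of the integral on the right is $O(\log N)$, by Lemma 5. This proves the theorem with $M^*$ in place of $\mathrm{ISE}$.

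To pass to $\mathrm{ISE}$, take $\kappa$ from Lemma 3. Suppose that at least $n^{1-\kappa/4}$ observations of the current atom have been read. Then every $c_p$ is at most $n^{-1+\kappa/4}$, and $nc_p^2u_{h_p}^2\le n^{\kappa/4}M^*_t$. Since $M_t^*\ge c_0R(n)/j$, Lemma 3 gives $\mathrm{ISE}_t\le(1+o(1))M_t^*$.

The remaining times of the window have length at most $j^{O(1)}n^{-\kappa/4}$. At those times $\log(\mathrm{ISE}_t/M_t^*)\le Cj$, because all bandwidths are at least $e^{-j}$. Their contribution is therefore negligible.

Finally, a plan has $O(j^5)$ atoms, so the rule keeps $(\log n)^{O(1)}$ registers. □

*Proof of Theorem 3.* Put $B_f^2=(2\pi)^{-d}\int P^2|\widehat f|^2$. By dominated convergence, $b_h\sim B_fh^r$ as $h\to0$. Hence
$$R(t)\sim R^\circ(t):=\inf_h\big(B_f^2h^{2r}+u_h^2/t\big),$$
and $R^\circ$ is a multiple of $t^{-a}$. By concavity of $F$, we get $\varphi^2\sim(1-a)R$ and $U\sim aF$. Therefore
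$$\frac{\Phi_\lambda(t)}{R(t)}\longrightarrow\lambda^{-a}\Big(\frac{4(1-a)}{(2-a)^2}+\frac{a\lambda}{2-a}\Big).$$
This limit equals $\rho(a)$ for $\lambda=4/(2-a)$. Lemma 5(i) and Theorem 2 give the upper bounds.

For the lower bound, fix $\varepsilon$ and $L$ and cut the time axis into windows. By Lemma 4 and $\mathcal E\ge0$, it suffices to show that, on all sufficiently late windows, every plan satisfies
$$\operatorname{av}\big(\log(M/R)\big)\ge\log\rho(a)-C\varepsilon .\tag{5.6}$$

*Step 1: reduction to continuous time.* Choose a compact set, not containing $0$, that carries a fraction at least $1-\varepsilon$ of $\int P^2|\widehat f|^2$. For $h_0$ small enough, $\psi(h\omega)\ge(1-\varepsilon)\min(h,h_0)^rP(\omega)$ on this set, for all $h>0$.

View the weights and bandwidths of the plan as step functions of real time. Put $b=B_f\min(h,h_0)^r$ and $u=u_{\min(h,h_0)}$, and define
$$W=\int_n^tw,\qquad A=\int_n^twb,\qquad\Gamma=\int_n^tw^2u^2,\qquad M^\circ(t)=\frac{A^2+\Gamma}{W^2}.$$
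Outside the first $n^{(1+a)/2}$ times of each atom, all normalized weights are at most $n^{-(1+a)/2}=o(R(Ln))$. At such times, truncating the bandwidths adds a negligible variance, and $M^\circ(t)\le(1+C\varepsilon)M_{\lceil t\rceil}$.

The excluded times have length at most $j^{O(1)}n^{-(1-a)/2}$. On them $M^\circ(t)\le e^{Cj}(t+1-\lceil t\rceil)^{-2}$, so they are negligible. It thus suffices to prove
$$\int_n^{Ln}\log\frac{M^\circ(t)}{\rho(a)R^\circ(t)}\,\frac{dt}t\ge0 .\tag{5.7}$$

*Step 2: an effective sample size.* The product $b^{1-a}u^a$ is constant. After scaling $b$ and $u$ by a common factor, we may assume that it equals $1$. With $c=1-a/2$, we then have
$$R^\circ(t)=a^{-a}(1-a)^{a-1}t^{-a},\qquad\rho(a)=c^{2a-2}(2c)^{-a}.$$
Define $\Sigma$, $\zeta$ and $m=m(t)$ by
$$\Sigma=\frac{2\sqrt{1-a}\,A+\sqrt{a\Gamma}}{2-a},\qquad\zeta=\frac{\sqrt\Gamma}{\sqrt a\,\Sigma},\qquad\frac{\Sigma^2}{W^2}=\rho(a)R^\circ(m).$$
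The arithmetic-geometric mean inequality with weights $1-a$, $a/2$, $a/2$ gives
$$\frac{\Sigma'}\Sigma+\frac{a\zeta}{2m}=\frac{\sqrt{1-a}\,wb}{c\,\Sigma}+\frac{w^2u^2}{4c\,\zeta\Sigma^2}+\frac{a\zeta}{2m}\ge\frac w\Sigma\sqrt{\rho(a)R^\circ(m)}=\frac wW .$$
Since $m'=(2m/a)(w/W-\Sigma'/\Sigma)$, this says that $m'\le\zeta$.

Put $z=a(\zeta-1)$. Then $z\le2$, because $A\ge0$. A direct computation gives
$$\frac{A^2+\Gamma}{\Sigma^2}=1+z+\Big(\frac1a+\frac1{4(1-a)}\Big)z^2\ge1+z+\frac94z^2\ge e^z .$$
Consequently
$$\log\frac{M^\circ(t)}{\rho(a)R^\circ(t)}\ge a\log\frac tm+a(\zeta-1)\ge a\Big(m'-\frac mt\Big)=a\,t\Big(\frac mt\Big)'.$$
Since $m\ge0$ and $m(t)\to0$ as $t\downarrow n$, integration gives (5.7). This proves (5.6), and hence the limit in the theorem.

The lower bound holds for every schedule, so it holds for the one produced by the $\lambda$-rule. For that schedule $\mathrm{ISE}_n\sim M_n$, which gives the last assertion. □
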